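# OPTIMAL RATES FOR FREQUENCY POLYGONS AND A LOCAL BERNSTEIN INEQUALITY UNDER HEREDITARILY ρ⁻-MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient $\rho^-$ controls only increasing functions of a random field, and the indicator of a histogram bin is not increasing. The uniform rate obtained for the frequency polygon of $N$ observations under $\rho^-$-mixing is accordingly slower than $N^{-1/4}$. We show that this obstacle disappears if, for a single distance $\tau$, the coefficient $\rho^-(\tau)$ stays bounded away from 1 when finitely many observations are conditioned to lie in intervals. Under this hereditary condition, bin counts satisfy Bernstein's inequality with the variance of the independent case, up to a constant. For identically distributed observations with a bounded Hölder density of order $\beta\le2$, the frequency polygon then attains the minimax rate $(\log N/N)^{\beta/(2\beta+1)}$, uniformly on the line and completely. No mixing rate, stationarity, moment or joint density assumption is needed. For a common continuous marginal we also obtain a Dvoretzky–Kiefer–Wolfowitz inequality and, if the field is moreover stationary and $\rho^-$-mixing, Donsker's theorem. The hereditary condition does not imply strong mixing. Without conditioning, the Bernstein inequality fails even for negatively associated samples.

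**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60G60, 62G07, 62G20.

**Key words and phrases:** $\rho^-$-mixing random field, frequency polygon, Bernstein inequality, complete consistency, optimal rate.

## 1. INTRODUCTION

Let $\{X_{\mathbf i},\ \mathbf i\in\mathbb N^d\}$ be a real random field on $(\Omega,\mathcal F,P)$. A *box* is an event of positive probability of the form
$$Q=\{X_{\mathbf i}\in J_{\mathbf i}\text{ for all }\mathbf i\in D\},$$
where $D$ is finite and the $J_{\mathbf i}$ are intervals of any type. In particular, $\Omega$ is a box. A subscript $Q$ indicates conditioning on $Q$.

For disjoint finite sets $D,D'$, let $\rho^-_Q(D,D')$ be the least $r\ge0$ such that
$$\operatorname{Cov}_Q(\phi,\psi)\le r\,(\operatorname{Var}_Q\phi\cdot\operatorname{Var}_Q\psi)^{1/2}$$
for all bounded increasing functions $\phi$ of $(X_{\mathbf i})_{\mathbf i\in D}$ and $\psi$ of $(X_{\mathbf i})_{\mathbf i\in D'}$. Here "increasing" means measurable and coordinatewise nondecreasing. Let $\rho^-_Q(\tau)$ be the supremum over pairs $D,D'$ at Euclidean distance at least $\tau$. The field is *$\rho^-$-mixing* if $\rho^-(\tau):=\rho^-_\Omega(\tau)\to0$, and *negatively associated* (NA) if $\rho^-(1)=0$.

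**DEFINITION 1.1.** The *hereditary coefficient* is $\rho^-_{\rm her}(\tau)=\sup_Q\rho^-_Q(\tau)$, the supremum being over all boxes. The field is *hereditarily $\rho^-$-mixing* if $\rho^-_{\rm her}(\tau)\to0$ as $\tau\to\infty$.

Zhang and Wang [22] introduced $\rho^-$-mixing and proved a Rosenthal inequality for it, and Zhang [21] obtained central limit theorems. Stability under conditioning is a familiar requirement in the theory of negative dependence. It is built into the reverse rule distributions of Karlin and Rinott [12], into conditional negative association (Pemantle [16]), and into the negative regression property used by Garbe and Vondrák [10]. Those notions prescribe the sign of conditional correlations. Our hypothesis allows them to be positive, provided they stay away from 1.

We recall the estimator. The field is observed on $\mathscr R_{\mathbf n}=\prod_{l=1}^d\{1,\dots,n_l\}$, which has $N=n_1\cdots n_d$ sites. For a bin width $h=h_{\mathbf n}$, let $v_k$ count the observations in $I_k=[(k-1)h,kh)$. The *frequency polygon* is
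$$f_{\mathbf n}(x)=\Big(\frac12+k-\frac xh\Big)\frac{v_k}{Nh}+\Big(\frac12-k+\frac xh\Big)\frac{v_{k+1}}{Nh},\qquad x\in U_k=\big[(k-\tfrac12)h,(k+\tfrac12)h\big).$$

For independent data, Scott [17] showed that its integrated mean squared error can be of order $N^{-4/5}$. Carbon, Garel and Tran [6] and Carbon [5] obtained optimal rates for strongly mixing sequences and fields, under conditions on the decay of the mixing coefficients. The $\rho^-$-mixing case was treated by Wang et al. [19] for sequences and by Deng, Ding, Wang and Ge [8] for fields. See also Wu and Wang [20] for widely orthant dependent samples.

For a Lipschitz density, the bound in [8] is $O(h+N^{-\delta}h^{-1})$ with $\delta<1/2$. It is slower than $N^{-1/4}$ for every $h$. For the width $h=(\log N/N)^{1/3}$ used in the simulations of [8], it is slower than $N^{-1/6}$. The loss has a single cause: a bin indicator, whose variance is of order $h$, is written as a difference of two increasing indicators, whose variances are of order 1.

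Our goal is to recover the lost factor from a hypothesis that still concerns only increasing functions. The idea is that the indicator of $[s,t)$ becomes monotone once we know whether $X_{\mathbf i}\ge s$. We reveal this information on a sparse random set of sites. The set is chosen small enough to preserve a fixed share of the variance of the bin count, and large enough to represent the whole sample.

Section 2 states the results, Section 3 gives examples and counterexamples, and Section 4 contains the proofs.

Throughout, $C$ denotes a positive constant that may change from line to line, and $I(\cdot)$ is an indicator. A *half-line* is a set $(t,\infty)$, $[t,\infty)$, $\emptyset$ or $\mathbb R$. A *$q$-step function* is constant on each member of a partition of $\mathbb R$ into at most $q$ intervals. We write $\xi_{\mathbf n}=O(a_{\mathbf n})$ *completely* if $\sum_{\mathbf n}P(|\xi_{\mathbf n}|>Ma_{\mathbf n})<\infty$ for some $M$, and $\xi_{\mathbf n}=o(a_{\mathbf n})$ completely if this holds for every $M>0$. The sum runs over all $\mathbf n\in\mathbb N^d$ with $N\ge2$.

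## 2. MAIN RESULTS

We use the following assumptions.

**(C1)** There is $\kappa\ge1$ such that for every box $Q$, every finite $D$, all half-lines $H_{\mathbf i}$ and all real $a_{\mathbf i}$,
$$\operatorname{Var}_Q\Big(\sum_{\mathbf i\in D}a_{\mathbf i}I(X_{\mathbf i}\in H_{\mathbf i})\Big)\le\kappa\sum_{\mathbf i\in D}a_{\mathbf i}^2\operatorname{Var}_QI(X_{\mathbf i}\in H_{\mathbf i}).$$

**(C2)** The $X_{\mathbf i}$ have a common continuous distribution function $F$.

**(C3)** The $X_{\mathbf i}$ have a common bounded density $f$.

**(C4)** For some $L$ and all $x,y\in\mathbb R$, either $0<\beta\le1$ and $|f(x)-f(y)|\le L|x-y|^\beta$, or $1<\beta\le2$ and $|f'(x)-f'(y)|\le L|x-y|^{\beta-1}$.

The central result says that (C1), a second moment bound for monotone functions, improves itself to an exponential bound for non-monotone ones.

**THEOREM 2.1.** (i) *If $\rho^-_{\rm her}(\tau)\le r<1$ for one integer $\tau\ge1$, then* (C1) *holds with $\kappa=2\tau^d(1+r)/(1-r)$.*

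(ii) *Assume* (C1). *Let $Q$ be a box, $D$ a finite set, and $g_{\mathbf i}$ $q$-step functions with $\sup g_{\mathbf i}-\inf g_{\mathbf i}\le b$. Put*
$$S=\sum_{\mathbf i\in D}\big(g_{\mathbf i}(X_{\mathbf i})-E_Qg_{\mathbf i}(X_{\mathbf i})\big),\qquad V=\sum_{\mathbf i\in D}\operatorname{Var}_Qg_{\mathbf i}(X_{\mathbf i}),\qquad\Lambda=16q\kappa^2.$$
*Then*
$$E_QS^2\le\Lambda V,\tag{2.1}$$
$$\log E_Qe^{\lambda S}\le\Lambda\lambda^2V\qquad\text{for }|\lambda|\le1/(8\Lambda b),\tag{2.2}$$
$$P_Q\big(|S|>2\sqrt{\Lambda Vy}+8\Lambda by\big)\le2e^{-y}\qquad\text{for }y>0.\tag{2.3}$$

(iii) *Conversely, if* (2.2) *holds with a fixed $\Lambda\ge1$ for all boxes, finite sets and 2-step functions, then* (C1) *holds with $\kappa=2\Lambda$.*

By (i), every result that assumes (C1) applies to hereditarily $\rho^-$-mixing fields, however slowly their coefficients decay.

**THEOREM 2.2.** *Assume* (C1) *and* (C3). *For arbitrary bin widths,*
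$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-Ef_{\mathbf n}(x)|=O\Big(\sqrt{\frac{\log N}{Nh}}+\frac{\log N}{Nh}\Big)\quad\text{completely},\tag{2.4}$$
$$\int_{\mathbb R}\operatorname{Var}f_{\mathbf n}(x)\,dx\le\frac{16\kappa^2}{Nh}.\tag{2.5}$$

**COROLLARY 2.1.** *Assume* (C1) *and* (C3).

(i) *If $f$ is uniformly continuous, and $h\to0$ and $Nh/\log N\to\infty$ as $N\to\infty$, then $\sup_{\mathbb R}|f_{\mathbf n}-f|=o(1)$ completely.*

(ii) *If* (C4) *holds and $h=(\log N/N)^{1/(2\beta+1)}$, then*
$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=O\big((\log N/N)^{\beta/(2\beta+1)}\big)\quad\text{completely}.$$

(iii) *If $f'$ is locally absolutely continuous and $f''\in L^2$, then*
$$E\int(f_{\mathbf n}-f)^2\le\frac{16\kappa^2}{Nh}+9h^4\int(f'')^2,$$
*which is $O(N^{-4/5})$ for $h=N^{-1/5}$.*

Let $F_{\mathbf n}$ be the empirical distribution function of the sample.

**THEOREM 2.3.** *Assume* (C1) *and* (C2).

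(i) *There is $c>0$, depending only on $\kappa$, such that for all $\mathbf n$ and $t>0$,*
$$P\Big(\sup_x|F_{\mathbf n}(x)-F(x)|>t\Big)\le3e^{-cNt^2}.$$

(ii) *Suppose also that the field is strictly stationary and $\rho^-$-mixing, and let $\min_ln_l\to\infty$. Then $\Gamma(s,t)=\lim N\operatorname{Cov}(F_{\mathbf n}(s),F_{\mathbf n}(t))$ exists, and $\sqrt N(F_{\mathbf n}-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight centered Gaussian process with covariance $\Gamma$.*

**REMARK 2.1.** Independent fields satisfy (C1) with $\kappa=1$, and for them the rate in Corollary 2.1(ii) is minimax over Hölder balls (Khas'minskii [14]). No estimator can therefore improve it under (C1).

For Lipschitz densities the rate is $(\log N/N)^{1/3}$, against $N^{-1/4+\varepsilon}$ in [8]. The moment condition used there for uniformity on $\mathbb R$ is not needed, and the restriction $N^\delta h\to\infty$ is relaxed to $Nh/\log N\to\infty$. However, $\rho^-$-mixing does not imply (C1), so our results do not cover every field considered in [8].

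**REMARK 2.2.** For finite-valued variables, a conditional variance bound for *all* functions is a form of spectral independence (Anari, Liu and Oveis Gharan [2]). Exponential bounds under hypotheses of this kind are studied in [9, 13, 23, 24]. Lemma 4.5 belongs to that line of work, and we claim no priority for its principle. We prove it because we need the true variance and cannot assume a lower bound on the probabilities.

The main new step is Lemma 4.4, which passes from half-lines to intervals. It cannot be obtained from a variance bound for all functions, since Example 3.4 shows that hereditarily $\rho^-$-mixing fields need not satisfy one.

**REMARK 2.3.** Condition (C1) does not involve the positions of the sites. Except for Theorem 2.3(ii), its consequences above hold, with the same proofs, for irregular sampling sets and for triangular arrays with a common $\kappa$ and a common marginal. Both (C1) and upper bounds on $\rho^-_{\rm her}$ survive increasing transformations of the individual variables, because preimages of intervals are intervals.

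## 3. EXAMPLES

### 3.1. Fields satisfying the assumptions

The first two examples cover both models simulated in [8].

**EXAMPLE 3.1 (Gaussian fields).** If every finite covariance matrix of a Gaussian field has its spectrum in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then
$$\rho^-_{\rm her}(1)\le r:=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}.$$

To see this, fix $Q,D,D'$ and enlarge $D'$ so that $Q$ involves only sites of $D\cup D'$. Let $M$ be the inverse covariance matrix on $D\cup D'$. If $u$ is supported on $D$ and $v$ on $D'$, then $|u+v|=|u-v|$, so
$$(u+v)^\top M(u+v)\le(\lambda_2/\lambda_1)\,(u-v)^\top M(u-v).$$
Hence $u^\top Mv\le r$ whenever $u^\top Mu=v^\top Mv=1$. After an affine change of variables in each of the two groups, the law under $P_Q$ thus has density proportional to $\exp(-|y|^2/2-|z|^2/2-y^\top Kz)$ on a product of two convex sets, with $\|K\|\le r$.

Put $T\phi(z)=E_Q[\phi(y)\mid z]$. Then $\nabla T\phi=-K^\top\operatorname{Cov}_Q(y,\phi\mid z)$. By the Brascamp–Lieb inequality [4], a Gaussian law with identity covariance restricted to a convex set satisfies $\operatorname{Var}\phi\le\operatorname{Lip}(\phi)^2$. Therefore $\operatorname{Lip}(T\phi)\le r\operatorname{Lip}(\phi)$, and the same holds for the adjoint $T^*$. For a centered Lipschitz $\phi$ with $\|\phi\|_2=1$, the spectral theorem and Jensen's inequality give
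$$\|T\phi\|_2^{2k}\le\langle(T^*T)^k\phi,\phi\rangle\le Cr^{2k}\qquad(k\ge1).$$
So $\|T\phi\|_2\le r$, and the claim follows because Lipschitz functions are dense in $L^2$.

In Case 1 of [8] the spectrum lies in $[0.64,1.36]$, so $\rho^-_{\rm her}(1)\le0.36$.

**EXAMPLE 3.2 (Bounded clusters).** Suppose the sites split into independent groups of size at most $m$. The groups remain independent under each $P_Q$, so the Cauchy–Schwarz inequality gives (C1) with $\kappa=m$. Case 2 of [8] has this form with $m=4$.

In both cases of [8], $f$ has bounded derivatives of all orders. The error is thus $O((\log N/N)^{1/3})$ completely for the width used there, and $O((\log N/N)^{2/5})$ completely for $h=(\log N/N)^{1/5}$.

**EXAMPLE 3.3 (A conserved total).** Take at least two independent variables with log-concave densities, and condition their sum to equal a value at which its density is positive. The resulting law is NA. This is proved in [11] for almost every value of the sum, and extends by continuity. Conditioning on a box multiplies the densities by indicators of intervals, which preserves log-concavity. By Lemma 4.2, a field made of independent groups of this type has $\rho^-_{\rm her}\equiv0$, whatever the sizes of the groups.

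### 3.2. Two counterexamples

**EXAMPLE 3.4.** *There is a hereditarily $\rho^-$-mixing sequence with uniform marginals that is neither NA nor strongly mixing, and for which* (2.1) *fails with any constant independent of $q$.*

For large $k$ put
$$n=2^k,\qquad\theta=\frac1{k\sqrt n},\qquad w(x)=\sum_{l=1}^{k^3}\cos(2\pi2^lx),$$
so that $\theta|w|\le1/10$. Draw a fair sign $s$. Given $s$, let $X_n,\dots,X_{2n-1}$ be independent with density $1+s\theta w$ on $[0,1]$. Different blocks are independent, and the finitely many initial variables are independent and uniform. All marginals are uniform.

Within a block, $\operatorname{Cov}(I(X_i>t),I(X_j>t))=\theta^2(\int_t^1w)^2$ for $i\ne j$, so the sequence is not NA.

Given $s$, the sum of $w(X_i)$ over a quarter of the block has mean $s\theta nk^3/8$ and variance at most $nk^3$. As $\theta^2nk^3=k\to\infty$, the first and last quarters each determine $s$ with probability tending to 1. So the sequence is not strongly mixing.

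Over the whole block, $\operatorname{Var}\sum w(X_i)\ge(k/2)\sum\operatorname{Var}w(X_i)$. Approximating $w$ by step functions proves the assertion about (2.1).

It remains to bound $\rho^-_{\rm her}$. Let $w_J$ be the average of $w$ on an interval $J$. The average of $\cos(2\pi2^l\,\cdot)$ on $J$ has modulus at most $1/(2^l|J|)$, and is within $2\pi2^l|J|$ of its value at any $x\in J$. So $w_J$ differs by at most an absolute constant from the sum of those terms of $w(x)$ with $2^l\le1/|J|$. Consequently,
$$|w_{J'}-w_J|\le C+\log_2(|J|/|J'|)\qquad(J'\subset J\subset[0,1]).\tag{3.1}$$

Under $P_Q$ the block has law $\pi_+P_++\pi_-P_-$, where $P_\pm$ are product measures. Their factors $\mu_\pm$ at a given site have densities proportional to $1\pm\theta w$ on an interval $J$. By (3.1), every subinterval $J'$ of positive length satisfies
$$\Big|\frac{\mu_+(J')}{\mu_-(J')}-1\Big|=\frac{2\theta|w_{J'}-w_J|}{(1-\theta w_{J'})(1+\theta w_J)}\le\min\{1,\delta\mu_-(J')^{-1/4}\},\qquad\delta=C\theta.$$
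Put $m(t)=\min(t,1-t)$ and $\gamma=\min(m,\delta m^{3/4})$. The distribution functions of $\mu_\pm$ then satisfy $|F_+-F_-|\le\gamma(F_-)$.

Since $|\gamma'|\le\min(1,\delta m^{-1/4})$, both $F_-\pm\gamma(F_-)$ are distribution functions. Their densities with respect to $\mu_-$ have second moment at most $1+3\delta^2$. By stochastic ordering, for increasing $\phi$ the mean $E_+\phi$ lies between the means of $\phi$ under the two corresponding product laws. The Cauchy–Schwarz inequality gives
$$(E_+\phi-E_-\phi)^2\le\varepsilon_k\operatorname{Var}_-\phi,\qquad\varepsilon_k=(1+3\delta^2)^n-1=O(k^{-2}).$$
By symmetry the same bound holds with $\operatorname{Var}_+\phi$, hence also with $\operatorname{Var}_Q\phi$. For increasing $\phi,\psi$ depending on disjoint parts of the block,
$$\operatorname{Cov}_Q(\phi,\psi)=\pi_+\pi_-(E_+\phi-E_-\phi)(E_+\psi-E_-\psi)\le\varepsilon_k(\operatorname{Var}_Q\phi\operatorname{Var}_Q\psi)^{1/2}.$$
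Only blocks with $2^k>\tau$ can meet two sets at distance at least $\tau$. Lemma 4.2 now gives $\rho^-_{\rm her}(\tau)=O((\log\tau)^{-2})$.

**EXAMPLE 3.5.** *Negative association does not imply* (2.1) *with any universal constant, even for $Q=\Omega$ and the indicator of one interval.*

Let $G_1,\dots,G_n,\zeta,\zeta'$ be independent standard normal variables, and let $\bar G$ be the average of the $G_i$. Put
$$Z_i=G_i-\bar G+\zeta/\sqrt n,\qquad Z_i'=G_i-\bar G+\zeta'/\sqrt n,\qquad X_i=I(Z_i>0)+I(Z_i'>0).$$
For $i\ne j$, all covariances between $(Z_i,Z_i')$ and $(Z_j,Z_j')$ equal $0$ or $-1/n$. For a Gaussian vector $Z$ with covariance $\Sigma$ and its $t$-correlated copy $Z^t$, the standard interpolation identity reads
$$\operatorname{Cov}(\phi(Z),\psi(Z))=\int_0^1\sum_{a,b}\Sigma_{ab}\,E[\partial_a\phi(Z)\,\partial_b\psi(Z^t)]\,dt.$$
After smoothing, it shows that $(X_1,\dots,X_n)$ is NA.

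Let $v=\#\{i:X_i=1\}$, and let $\Phi$ be the standard normal distribution function. Then
$$n^{-1/2}E[v\mid\zeta,\zeta']=\sqrt n\,\Big|\Phi\Big(\frac{\zeta}{\sqrt{n-1}}\Big)-\Phi\Big(\frac{\zeta'}{\sqrt{n-1}}\Big)\Big|\to\frac{|\zeta-\zeta'|}{\sqrt{2\pi}}\quad\text{in }L^2.$$
Thus $\operatorname{Var}v\ge cn$ for some $c>0$ and large $n$, whereas $\sum_i\operatorname{Var}I(X_i=1)\le Ev\le C\sqrt n$. Concatenating independent vectors of this kind gives an NA sequence that violates (C1).

## 4. PRELIMINARY LEMMAS AND PROOFS OF MAIN RESULTS

### 4.1. Preliminary lemmas

The first lemma is the random sign argument of Bradley [3]; see also [22].

**LEMMA 4.1.** *Let $\rho^-_Q(\tau)\le r<1$, and let $Y_1,\dots,Y_m$ be bounded increasing functions of the field on finite sets at mutual distance at least $\tau$. Then*
$$\operatorname{Var}_Q\sum_kY_k\le\frac{1+r}{1-r}\sum_k\operatorname{Var}_QY_k.$$

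*Proof.* Split the indices into two parts, with sums $U$ and $U'$, and put $s=\operatorname{Var}_QU+\operatorname{Var}_QU'$. Since $2\operatorname{Cov}_Q(U,U')\le rs$,
$$\operatorname{Var}_Q(U+U')\le(1+r)s\le\frac{1+r}{1-r}\operatorname{Var}_Q(U-U').$$
The average of $\operatorname{Var}_Q(U-U')$ over all $2^m$ splittings is $\sum_k\operatorname{Var}_QY_k$. ∎

**LEMMA 4.2.** *If the sites split into independent groups $G_k$, then*
$$\rho_Q^-(D,D')\le\sup_k\rho_Q^-(D\cap G_k,D'\cap G_k).$$

*Proof.* The groups remain independent under $P_Q$, and by induction it suffices to treat two of them. Let $r$ be the supremum and let $\mathcal G$ be generated by the second group. Both fixing the second group and integrating out the first preserve monotonicity. Hence, with all moments taken under $P_Q$,
$$\begin{aligned}\operatorname{Cov}(\phi,\psi)&=E\operatorname{Cov}(\phi,\psi\mid\mathcal G)+\operatorname{Cov}(E[\phi\mid\mathcal G],E[\psi\mid\mathcal G])\\&\le r\big(E\operatorname{Var}(\phi\mid\mathcal G)\,E\operatorname{Var}(\psi\mid\mathcal G)\big)^{1/2}+r\big(\operatorname{Var}E[\phi\mid\mathcal G]\,\operatorname{Var}E[\psi\mid\mathcal G]\big)^{1/2}.\end{aligned}$$
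By the Cauchy–Schwarz inequality this is at most $r(\operatorname{Var}\phi\operatorname{Var}\psi)^{1/2}$. ∎

In the next two lemmas $Q$ is a box and $D$ is finite. The random set $A_p\subset D$ contains each site with probability $p\in(0,1)$, independently of the other sites and of the field. Lemma 4.3 is a version of the conservation of variance used by Alev and Lau [1] and Chen and Eldan [7].

**LEMMA 4.3.** *Assume* (C1). *Let $\xi_j=I(X_j\in H_j)$ for half-lines $H_j$, $j\in D$, and write $\xi_A=(\xi_j)_{j\in A}$. For a bounded random variable $S$, put $u(A)=E_Q\operatorname{Var}_Q(S\mid\xi_A)$. Then*
$$Eu(A_p)\ge(1-p)^\kappa\operatorname{Var}_QS.$$

*Proof.* Fix $A$. Each event $R=Q\cap\{\xi_A=x\}$ of positive probability is a box. For $j\in D\setminus A$ put $a_j=\operatorname{Cov}_R(S,\xi_j)/\operatorname{Var}_R\xi_j$, with $a_j=0$ if the denominator vanishes. As $\xi_j$ takes at most two values,
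$$\sigma:=\sum_{j\notin A}\operatorname{Var}_RE_R[S\mid\xi_j]=\sum_{j\notin A}a_j^2\operatorname{Var}_R\xi_j=\operatorname{Cov}_R\Big(S,\sum_{j\notin A}a_j\xi_j\Big)\le(\kappa\sigma\operatorname{Var}_RS)^{1/2}.$$
Hence $\sigma\le\kappa\operatorname{Var}_RS$. Averaging over $R$ and using the law of total variance, we get
$$\sum_{j\notin A}\big(u(A)-u(A\cup\{j\})\big)\le\kappa u(A).$$
Differentiating the polynomial $W(p)=Eu(A_p)$ gives
$$(1-p)W'(p)=E\sum_{j\notin A_p}\big(u(A_p\cup\{j\})-u(A_p)\big)\ge-\kappa W(p).$$
So $(1-p)^{-\kappa}W(p)$ is nondecreasing, and $W(0)=\operatorname{Var}_QS$. ∎

**LEMMA 4.4.** *Assume* (C1). *For all intervals $J_j$ and real $a_j$,*
$$\operatorname{Var}_Q\Big(\sum_{j\in D}a_jI(X_j\in J_j)\Big)\le16\kappa^2\sum_{j\in D}a_j^2\operatorname{Var}_QI(X_j\in J_j).$$

*Proof.* Write $I(X_j\in J_j)=\xi_j-\xi_j'$, where $\xi_j$ and $\xi_j'$ are indicators of half-lines. Put
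$$Y_j=a_j\big(I(X_j\in J_j)-P_Q(X_j\in J_j)\big),\qquad S_A=\sum_{j\in A}Y_j,\qquad S=S_D,\qquad V=\sum_{j\in D}E_QY_j^2.$$
On families $Z=(Z_A)_{A\subset D}$ of bounded random variables, define a seminorm by
$$\|Z\|_*^2=\sum_{A\subset D}P(A_p=A)\,E_Q\big(Z_A-E_Q[Z_A\mid\xi_A]\big)^2.$$
Lemma 4.3, applied to the constant family $S$, says that
$$\|S\|_*^2\ge(1-p)^\kappa\operatorname{Var}_QS.\tag{4.1}$$

On a box $R=Q\cap\{\xi_A=x\}$, each $Y_j$ with $j\in A$ equals $-a_j\xi_j'$ plus a constant. So (C1) gives $\operatorname{Var}_RS_A\le\kappa\sum_{j\in A}\operatorname{Var}_RY_j$. The average of $\operatorname{Var}_RY_j$ over $R$ is at most $E_QY_j^2$. Averaging also over $A$, we obtain
$$\|S_A\|_*^2\le\kappa pV.\tag{4.2}$$

The variables $1-I(j\in A_p)/p$ are independent and centered, with variance $(1-p)/p$. Integrating over $A_p$ first, we obtain
$$\|S-S_A/p\|_*^2\le E_QE\Big(\sum_{j\in D}\big(1-I(j\in A_p)/p\big)Y_j\Big)^2=\frac{1-p}pV.\tag{4.3}$$

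Take $p=1/(\kappa+1)$, so that $(1-p)^\kappa\ge1/e$. By (4.1)–(4.3) and the triangle inequality,
$$(\operatorname{Var}_QS/e)^{1/2}\le\big(\sqrt{\kappa(\kappa+1)}+\sqrt\kappa\big)\sqrt V\le(1+\sqrt2)\kappa\sqrt V.$$
Finally, $e(1+\sqrt2)^2<16$. ∎

**LEMMA 4.5.** *Let $\eta_1,\dots,\eta_m$ take finitely many values, and let $\Lambda\ge1$. Suppose that*
$$\operatorname{Var}\sum_jg_j(\eta_j)\le\Lambda\sum_j\operatorname{Var}g_j(\eta_j)\tag{4.4}$$
*for all functions $g_j$, both unconditionally and conditionally on every event $\{\eta_j=x_j,\ j\in A\}$ of positive probability. Then, for all $g_j$ with values in $[0,1/(8\Lambda)]$,*
$$\log E\exp\sum_jg_j(\eta_j)\le\sum_j\big(Eg_j(\eta_j)+\Lambda\operatorname{Var}g_j(\eta_j)\big).\tag{4.5}$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Discard values of probability zero. Let $\Delta(g)$ be the left side of (4.5) minus the right side. It is a smooth function of the finitely many numbers $g_j(x)\in[0,1/(8\Lambda)]$. Let $g$ be a maximizer, and suppose that $\Delta(g)>0$.

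Write $g_j$ also for $g_j(\eta_j)$, and put
$$\bar g_j=g_j-Eg_j,\qquad G=\sum_jg_j,\qquad V=\sum_jE\bar g_j^2,\qquad\Psi=\sum_j(\bar g_j+\Lambda\bar g_j^2).$$
Then $E\Psi=\Lambda V$. Also $V>0$, since otherwise $\Delta(g)=0$.

Let $g_j(x)>0$. This coordinate can be decreased, so $\partial\Delta/\partial g_j(x)\ge0$. After division by $P(\eta_j=x)$, this reads
$$\frac{E[e^G\mid\eta_j=x]}{Ee^G}\ge1+2\Lambda\bar g_j(x),\tag{4.6}$$
where $|2\Lambda\bar g_j|\le1/4$.

Given $\eta_j=x$, the other $m-1$ variables satisfy the hypothesis of the lemma. Moreover, $\operatorname{Var}(g_k\mid\eta_j=x)\le E[\bar g_k^2\mid\eta_j=x]$. The induction hypothesis therefore gives
$$\log E[e^G\mid\eta_j=x]\le EG+E[\Psi\mid\eta_j=x].\tag{4.7}$$
Since $\Delta(g)>0$ means that $\log Ee^G>EG+E\Psi$, we conclude from (4.6) and (4.7) that
$$\log\big(1+2\Lambda\bar g_j(x)\big)\le E[\Psi-E\Psi\mid\eta_j=x]\qquad\text{whenever }g_j(x)>0.$$
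Multiply by $g_j(x)P(\eta_j=x)$ and sum over $j$ and $x$. The pairs with $g_j(x)=0$ contribute nothing, so
$$\sum_jE\big[g_j\log(1+2\Lambda\bar g_j)\big]\le\operatorname{Cov}(G,\Psi).\tag{4.8}$$

As $\log(1+t)\ge t-t^2$ for $|t|\le1/4$, and $0\le g_j\le1/(8\Lambda)$, the left side of (4.8) is at least $2\Lambda V-\frac12\Lambda V=\frac32\Lambda V$. On the other hand, $|\bar g_j+\Lambda\bar g_j^2|\le\frac98|\bar g_j|$. By (4.4) and the Cauchy–Schwarz inequality, the right side is at most $\frac98\Lambda V$. This contradicts $V>0$. ∎

### 4.2. The proof of Theorem 2.1

(i) Split $D$ into $2\tau^d$ classes, according to the sign of $a_{\mathbf i}$ and the residues of the coordinates of $\mathbf i$ modulo $\tau$. Distinct sites in a class are at distance at least $\tau$. Apply Lemma 4.1 to the variables $|a_{\mathbf i}|I(X_{\mathbf i}\in H_{\mathbf i})$ in each class, and combine the classes by the Cauchy–Schwarz inequality.

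(ii) Write
$$g_{\mathbf i}(X_{\mathbf i})-E_Qg_{\mathbf i}(X_{\mathbf i})=\sum_{k=1}^qc_{\mathbf ik}I(X_{\mathbf i}\in J_{\mathbf ik}),$$
where the intervals $J_{\mathbf i1},\dots,J_{\mathbf iq}$, some possibly empty, partition $\mathbb R$. The Cauchy–Schwarz inequality and Lemma 4.4, applied for each $k$, give
$$E_QS^2\le16q\kappa^2\sum_{\mathbf i,k}c_{\mathbf ik}^2P_Q(X_{\mathbf i}\in J_{\mathbf ik})=\Lambda V.$$
This proves (2.1) for every box.

Let $\eta_{\mathbf i}$ be the index $k$ for which $X_{\mathbf i}\in J_{\mathbf ik}$. Every function of $\eta_{\mathbf i}$ is a $q$-step function of $X_{\mathbf i}$. Intersecting $Q$ with an event that fixes some of the $\eta_{\mathbf i}$ gives a box or a null set. Thus (2.1) verifies the hypothesis of Lemma 4.5 under $P_Q$. Applying that lemma to $\lambda g_{\mathbf i}-\inf(\lambda g_{\mathbf i})$ gives (2.2).

For (2.3) we may assume $V>0$. Take $\lambda=\min\{\sqrt{y/(\Lambda V)},\,1/(8\Lambda b)\}$. By Markov's inequality, $P_Q(|S|>\Lambda\lambda V+y/\lambda)\le2e^{-y}$, and
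$$\Lambda\lambda V+y/\lambda\le2\sqrt{\Lambda Vy}+8\Lambda by.$$

(iii) Divide (2.2) by $\lambda^2$ and let $\lambda\to0$. This gives $E_QS^2\le2\Lambda V$. ∎

### 4.3. The proof of Theorem 2.2 and Corollary 2.1

For an interval $J$, put $p(J)=P(X_{\mathbf i}\in J)$ and
$$Z(J)=\sum_{\mathbf i\in\mathscr R_{\mathbf n}}I(X_{\mathbf i}\in J)-Np(J).$$
By (2.3) with $q=3$, $b=1$ and $\Lambda=48\kappa^2$,
$$P\big(|Z(J)|>2\sqrt{\Lambda Np(J)y}+8\Lambda y\big)\le2e^{-y}.\tag{4.9}$$

Partition $\mathbb R$ into $N$ intervals of probability $1/N$. There are at most $N^2$ nonempty unions of consecutive cells, and we apply (4.9) to each with $y=4\log N$. Any interval $J$ satisfies $J^-\subset J\subset J^+$ for two such unions, with $J^-$ possibly empty and $p(J^+\setminus J^-)\le2/N$. Hence $Z(J^-)-2\le Z(J)\le Z(J^+)+2$. So, outside an event of probability at most $2N^{-2}$,
$$|Z(J)|\le C\big(\sqrt{Np(J)\log N}+\log N\big)\qquad\text{for all intervals }J.\tag{4.10}$$

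On $U_k$, the difference $f_{\mathbf n}-Ef_{\mathbf n}$ is a convex combination of $Z(I_k)/(Nh)$ and $Z(I_{k+1})/(Nh)$. Also $p(I_k)\le h\sup f$. Since $\sum_{\mathbf n}N^{-2}\le(\pi^2/6)^d$, the bound (4.10) proves (2.4).

By convexity of the variance and Lemma 4.4,
$$\int\operatorname{Var}f_{\mathbf n}\le h\sum_k\frac{\operatorname{Var}v_k}{(Nh)^2}\le\frac{16\kappa^2}{Nh}\sum_kp(I_k),$$
which is (2.5).

We turn to the bias. For $x\in U_k$, the value $Ef_{\mathbf n}(x)$ is the integral of $f$ against a probability measure on $I_k\cup I_{k+1}$. This measure has mean $x$ and is supported within $3h/2$ of $x$. The bias is therefore at most $\sup_{|x-y|\le3h/2}|f(x)-f(y)|$. Under (C4) it is at most $L(3h/2)^\beta$, since for $\beta>1$ the linear Taylor term integrates to zero. Together with (2.4), these bounds prove parts (i) and (ii) of the corollary.

In case (iii), Taylor's formula gives, for $x\in U_k$,
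$$|Ef_{\mathbf n}(x)-f(x)|^2\le\Big(\frac{3h}2\int_{I_k\cup I_{k+1}}|f''|\Big)^2\le\frac92h^3\int_{I_k\cup I_{k+1}}(f'')^2.$$
Integrate over $U_k$, sum over $k$, and add (2.5). ∎

### 4.4. The proof of Theorem 2.3

*Step 1: chaining.* Take nested partitions of $\mathbb R$ into $2^\ell$ left-open quantile intervals of probability $2^{-\ell}$, $\ell\ge0$. Let $\pi_\ell x$ be the left endpoint of the level $\ell$ cell containing $x$, and let $M_\ell$ be the maximum of $|Z|$ over the cells of that level.

The interval $(\pi_{\ell-1}x,\pi_\ell x]$ is empty or a cell of level $\ell$, and $|Z((\pi_mx,x])|\le M_m+N2^{-m}$. Hence, for $m>\ell_0$,
$$\sup_x|Z((\pi_{\ell_0}x,x])|\le2\sum_{\ell_0<\ell\le m}M_\ell+N2^{-m}.$$

Let $1\le y<N$ and $m=\lceil\log_2(N/y)\rceil$, and suppose $m>\ell_0$. Apply (4.9), which does not require a density, to each cell of level $\ell$, with $y+2\ell$ in place of $y$. The exceptional events have total probability at most
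$$2e^{-y}\sum_{\ell>\ell_0}(2e^{-2})^\ell\le2^{-\ell_0}e^{-y}.$$
Outside them, since $y+2\ell\le3y\ell$ and $N2^{-m}\le y$,
$$\sup_x|Z((\pi_{\ell_0}x,x])|\le C\big(2^{-\ell_0/3}\sqrt{Ny}+ym^2\big),\tag{4.11}$$
where $C$ depends only on $\kappa$.

Take $\ell_0=0$ and note that $ym^2\le C\sqrt{Ny}$. We get $P(\sup|F_{\mathbf n}-F|>C\sqrt{y/N})\le e^{-y}$. With $C\ge1$ this is trivially true for $y\ge N$ as well. The factor 3 covers $y<1$, and (i) follows.

Next take $y=1$, let $N\to\infty$, and then let $\ell_0\to\infty$. By (4.11), the largest oscillation of $\sqrt N(F_{\mathbf n}-F)$ on the finitely many cells of level $\ell_0$ tends to zero in probability. Together with convergence of the finite-dimensional distributions, this property implies weak convergence in $\ell^\infty$ to a tight limit [18, Theorems 1.5.4 and 1.5.6]. It remains to prove that convergence.

*Step 2: the covariance.* Let $g$ be a finite sum of half-line indicators, and put $S_g(D)=\sum_{\mathbf i\in D}(g(X_{\mathbf i})-Eg(X_{\mathbf i}))$. By (C1), $\operatorname{Var}S_g(D)\le C|D|$. Let $\sigma^2=\liminf\operatorname{Var}S_g(\mathscr R_{\mathbf n})/N$.

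Given a large integer $\tau$, choose $\mathbf m$ with $\min_lm_l\ge\tau^2$ and $\operatorname{Var}S_g(\mathscr R_{\mathbf m})\le(\sigma^2+1/\tau)|\mathscr R_{\mathbf m}|$. Pack $\mathscr R_{\mathbf n}$ with translates of $\mathscr R_{\mathbf m}$ separated by corridors of width $\tau$. The uncovered proportion is at most $d/\tau+o(1)$. Stationarity and Lemma 4.1 give
$$\limsup\Big(\frac{\operatorname{Var}S_g(\mathscr R_{\mathbf n})}N\Big)^{1/2}\le\Big(\frac{1+\rho^-(\tau)}{1-\rho^-(\tau)}\Big(\sigma^2+\frac1\tau\Big)\Big)^{1/2}+\frac C{\sqrt\tau}.$$
Letting $\tau\to\infty$ shows that the limit exists. Polarization yields $\Gamma$.

*Step 3: asymptotic normality.* Fix $t_1,\dots,t_s$, and write $\Gamma$ for the matrix $(\Gamma(t_a,t_b))$. Let $Y(D)\in\mathbb R^s$ have coordinates $N^{-1/2}S_{g_a}(D)$, where $g_a=I(\cdot>t_a)$.

Fix an integer $K$. Inside $\mathscr R_{\mathbf n}$, take $K$ slabs of width $\lfloor n_1/K\rfloor-\lceil\sqrt{n_1}\rceil$ in the first direction, at mutual distance at least $\sqrt{n_1}$. Let $Y_k$ be the value of $Y$ on the $k$th slab, and let $T_k$ be the sum of its coordinates. Then $Y(\mathscr R_{\mathbf n})-\sum_kY_k\to0$ in $L^2$, and $\operatorname{Cov}Y_k\to\Gamma/K$ by Step 2. Hence $\sum_{k\ne l}\operatorname{Cov}(T_k,T_l)\to0$. By $\rho^-$-mixing each term has nonpositive upper limit, so each term tends to zero.

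We now use a device of Newman [15]. Put $T=T_1+\dots+T_{k-1}$. Let $\phi$ and $\psi$ be bounded real functions of $Y_1+\dots+Y_{k-1}$ and of $Y_k$ respectively, both 1-Lipschitz for the $\ell^1$ norm. Then $T\pm\phi$ and $T_k\pm\psi$ are increasing functions of the field, with bounded variances. So
$$2\operatorname{Cov}(T,T_k)+2\operatorname{Cov}(\phi,\psi)=\operatorname{Cov}(T+\phi,T_k+\psi)+\operatorname{Cov}(T-\phi,T_k-\psi)\le o(1).$$
Replacing $\psi$ by $-\psi$ shows that $\operatorname{Cov}(\phi,\psi)\to0$. Applying this to multiples of sines and cosines, we obtain, for every $u\in\mathbb R^s$,
$$Ee^{iu\cdot Y(\mathscr R_{\mathbf n})}-\prod_{k=1}^KEe^{iu\cdot Y_k}\to0.$$

By (2.3), $\limsup E|u\cdot Y_k|^3\le CK^{-3/2}$, with $C$ independent of $K$. Each factor of the product is therefore $1-u^\top\Gamma u/(2K)+O(K^{-3/2})+o(1)$. Letting first $\min_ln_l\to\infty$ and then $K\to\infty$ gives
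$$Ee^{iu\cdot Y(\mathscr R_{\mathbf n})}\to e^{-u^\top\Gamma u/2}.$$
The coordinates of $Y(\mathscr R_{\mathbf n})$ are $-\sqrt N(F_{\mathbf n}(t_a)-F(t_a))$, so (ii) follows. ∎

## REFERENCES

[1] V. L. Alev and L. C. Lau, *Improved analysis of higher order random walks and applications*, in: Proc. STOC 2020, 1198–1211.

[2] N. Anari, K. Liu and S. Oveis Gharan, *Spectral independence in high-dimensional expanders and applications to the hardcore model*, in: Proc. FOCS 2020, 1319–1330.

[3] R. C. Bradley, *On the spectral density and asymptotic normality of weakly dependent random fields*, J. Theoret. Probab. 5 (1992), 355–373.

[4] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.

[5] M. Carbon, *Frequency polygons for random fields (density estimation for random fields)*, Rev. Mat. Teor. Apl. 14 (2007), 105–122.

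[6] M. Carbon, B. Garel and L. T. Tran, *Frequency polygons for weakly dependent processes*, Statist. Probab. Lett. 33 (1997), 1–13.

[7] Y. Chen and R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, in: Proc. FOCS 2022, 110–122.

[8] X. Deng, Y. Ding, Y. Wang and M. Ge, *On the uniformly complete consistency of density estimation via frequency polygons under ρ⁻-mixing random fields*, Probab. Math. Statist. (2026), doi:10.37190/0208-4147.00305.

[9] Y. Dikstein and M. Hopkins, *Chernoff bounds and reverse hypercontractivity on HDX*, arXiv:2404.10961.

[10] K. Garbe and J. Vondrák, *Concentration of Lipschitz functions of negatively dependent variables*, arXiv:1804.10084.

[11] K. Joag-Dev and F. Proschan, *Negative association of random variables with applications*, Ann. Statist. 11 (1983), 286–295.

[12] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities II. Multivariate reverse rule distributions*, J. Multivariate Anal. 10 (1980), 499–516.

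[13] T. Kaufman, R. Kyng and F. Soldà, *Scalar and matrix Chernoff bounds from ℓ∞-independence*, arXiv:2111.02177.

[14] R. Z. Khas'minskii, *A lower bound on the risks of non-parametric estimates of densities in the uniform metric*, Theory Probab. Appl. 23 (1978), 794–798.

[15] C. M. Newman, *Asymptotic independence and limit theorems for positively and negatively dependent random variables*, in: Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. 5, 1984, 127–140.

[16] R. Pemantle, *Towards a theory of negative dependence*, J. Math. Phys. 41 (2000), 1371–1390.

[17] D. W. Scott, *Frequency polygons: theory and application*, J. Amer. Statist. Assoc. 80 (1985), 348–354.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[19] W. Wang, H. W. Huang, Y. Wu and K. Chen, *On the uniform consistency of frequency polygons for ρ⁻-mixing samples*, J. Math. Inequal. 15 (2021), 1287–1298.

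[20] Y. Wu and X. J. Wang, *Uniformly complete consistency of frequency polygon estimation for dependent samples and an application*, Statistics 56 (2022), 1270–1289.

[21] L. X. Zhang, *Central limit theorems for asymptotically negatively associated random fields*, Acta Math. Sinica English Ser. 16 (2000), 691–710.

[22] L. X. Zhang and X. Y. Wang, *Convergence rates in the strong laws of asymptotically negatively associated random fields*, Appl. Math. J. Chin. Univ. Ser. B 14 (1999), 406–416.

[23] *Concentration on HDX: simplified and optimized*, preprint, arXiv:2612.49723.

[24] *Entropy tensorisation from random restrictions: one influence criterion for colourings and mutual choices*, preprint, arXiv:2612.48223.
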